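# The smoothed stability radius in minimax Boolean programming over a permutation group

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the vector minimax Boolean problem, a solution pays its largest cost over a set $T$ of permutations of the $m$ coefficients. We take $T$ to be a transitive group, fix the number of criteria, and add Gaussian noise of level $\sigma$ to the coefficients. We ask whether some efficient solution then typically has stability radius at least $\sigma/\mathrm{poly}(m)$, as in the linear problem. This is so for the wreath products $S_k\wr S_r$ and their close relatives, which we call two-level groups. In contrast, every primitive group of even order other than $A_m$ and $S_m$ has an instance in which all efficient solutions have radius at most $\sigma2^{-\Omega(m)}$ with probability tending to one. The order of this exponent is best possible. More generally, let $a$ be the largest degree of an alternating or symmetric layer of $T$. If $m/a$ is bounded, the polynomial bound holds. If $m/a$ grows faster than $\log^4m$ and some involution of $T$ interchanges two maximal blocks, it holds exactly for the two-level groups.

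**Keywords:** stability radius, minimax Boolean programming, efficient solution, smoothed analysis, isolation lemma, permutation group.

## 1. Introduction

The data of an optimization model are known with limited accuracy. A central task of stability theory is therefore to identify the classes of problems whose solutions survive small errors. The usual quantitative measure is the stability radius (see Sotskov et al., 1995; Chakravarti and Wagelmans, 1999).

Emelichev, Krichko and Nikulin (2004) studied this radius for a vector Boolean problem in which each criterion is the maximum of a linear function over a set $T$ of permutations. They gave a formula for the radius of a given efficient solution of a given instance. Such a formula does not say which sets $T$ lead to stable problems. Since ties make the radius vanish even for linear criteria, this question has to be asked about typical data.

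For a linear criterion the answer is known. The isolation lemma of Mulmuley et al. (1987), in the form given by Beier and Vöcking (2006), shows that noise of level $\sigma$ produces a radius of at least $\sigma/\mathrm{poly}(m)$ on every feasible set. Friedlander (2026) obtained refined bounds for Gaussian noise, which are asymptotically sharp for the assignment problem. Related results treat integer variables (Röglin and Vöcking, 2007) and several independently perturbed linear functions (Ackermann et al., 2007; Brunsch and Röglin, 2015). They do not cover the minimax problem, where all scenarios are rearrangements of the same random numbers.

We show that for a transitive group $T$ the answer is governed by the structure of the group.

- Two-level groups are stable, although they may have superpolynomially many orbits on the Boolean cube (Theorem 3.1).
- Primitive groups of even order, other than $A_m$ and $S_m$, are exponentially unstable (Theorem 3.2).
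- Suppose that an involution interchanges two maximal blocks and that $m/a$ grows faster than $\log^4 m$. Then the two-level groups are the only stable ones (Theorem 3.3).
- Groups with bounded $m/a$ are stable (Theorem 3.4).

Instability always has the same cause here: a copy of the number partitioning problem inside the group action. Most of the work consists in finding this copy.

## 2. Statement of the problem

Let $m\ge2$, $N_m=\{1,\dots,m\}$, $\mathbf E^m=\{0,1\}^m$, and let $T$ be a subgroup of $S_m$, acting on $\mathbf E^m$ by permuting coordinates. For a row $c\in\mathbf R^m$ put
$$f(x,c)=\max_{y\in Tx}cy .$$
Given $X\subseteq\mathbf E^m$ with $|X|>1$ and a matrix $C$ with rows $C_1,\dots,C_n$, we consider the problem
$$(f(x,C_1),\dots,f(x,C_n))\longrightarrow\min_{x\in X}.$$
Its set of efficient (Pareto optimal) solutions is $P^n(C)$. The stability radius of $x^0\in P^n(C)$ is
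$$\rho^n(x^0,C)=\inf\{\|C'\|_\infty:\ x^0\notin P^n(C+C')\},$$
where $\|\cdot\|_\infty$ is the largest absolute value of an entry and $\inf\emptyset=\infty$. We study
$$\rho^*(C)=\max_{x^0\in P^n(C)}\rho^n(x^0,C)\qquad\text{for}\qquad C=\bar C+\sigma\Xi .$$
Here $\bar C$ is fixed, $\sigma>0$, and the entries of $\Xi$ are independent standard normal variables.

For fixed $n$, a sequence of groups with $m\to\infty$ is called *stable* if there is a constant $\gamma$ such that $\mathbf P(\rho^*\ge\sigma m^{-\gamma})\ge1/2$ for all its members and all $X,\bar C,\sigma$.

For transitive $T$, a *block* is a class of a $T$-invariant partition of $N_m$. The two trivial partitions are allowed. We use the following terms.

- A *layer of degree $d$* is a pair of nested invariant partitions in which each coarse block consists of $d$ fine blocks. It is *full* if the stabilizer of a coarse block induces $A_d$ or $S_d$ on these fine blocks. The largest degree of a full layer is $a=a(T)\ge1$.
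- $T$ is *two-level* if it preserves a partition into $r\ge1$ blocks of size $k\ge1$, induces $A_r$ or $S_r$ on the blocks, and any two vectors having the same number of ones in each block lie in one orbit. Examples are $S_k\wr S_r$, $S_m$ and $A_m$ $(m\ge3)$.
- $T$ *admits an exchange* if some involution in $T$ interchanges two maximal proper blocks.

The last condition holds whenever the involutions of $T$ generate a transitive subgroup. For a primitive group it means that the order is even.

Besides elementary properties of $A_d$ and $S_d$, we use four published results.

**(F1)** (Beier and Vöcking, 2006, Lemma 5.) Let $Y\subseteq\mathbf E^m$, and let $c$ have independent normal entries with arbitrary means and variance $\sigma^2$. The two largest values of $cy$, $y\in Y$, differ by at most $\varepsilon$ with probability at most $m\varepsilon/\sigma$.

**(F2)** (Maróti, 2002.) A primitive group of degree $d$ not containing $A_d$ has order less than $50d^{\sqrt d}$.

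**(F3)** (Liebeck and Saxl, 1991.) If a non-identity element of a primitive group $P$ of degree $d$ moves fewer than $d/3$ points, then $A_q^r\le P\le S_q\wr S_r$, acting on the $d=\binom qk^r$ ordered $r$-tuples of $k$-subsets of $N_q$, where $k\le q/2$.

**(F4)** (Scott, 1980.) A subdirect product of copies of a non-abelian simple group is a direct product of diagonal subgroups, taken over the classes of a partition of the factors.

## 3. Basic results

We first compare the radius with differences of criterion values. The perturbation in part (ii) is of the kind used by Emelichev et al. (2004).

**LEMMA 3.1.** *Let $x^0\in X$ and $\varepsilon>0$.*

*(i) If $f(x,C_1)\ge f(x^0,C_1)+\varepsilon$ for all $x\in X\setminus Tx^0$, then $x^0$ is efficient and $\rho^n(x^0,C)\ge\varepsilon/m$.*

*(ii) If $x^0$ is efficient and some $x\in X\setminus Tx^0$ satisfies $f(x,C_i)\le f(x^0,C_i)+\varepsilon$ for all $i$, then $\rho^n(x^0,C)\le\varepsilon$.*

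*Proof.* (i) Adding $c'$ to $c$ changes $f(x,c)-f(x^0,c)$ by at most $\|c'\|_1$. Solutions in one orbit always have equal values.

(ii) Let $y^i\in Tx^0$ attain $f(x^0,C_i)$. Add $\alpha>\varepsilon$ to the entries of $C_i$ on the support of $y^i$, and subtract $\alpha$ elsewhere. The value of $x^0$ increases by $\alpha\|y^i\|_1$, and that of $x$ by at most $\alpha(\|y^i\|_1-1)$. Thus $x$ now dominates $x^0$. ∎

**LEMMA 3.2.** *If $T$ has $\nu$ orbits on $\mathbf E^m$, then $\mathbf P(\rho^*<\varepsilon\sigma)\le\nu^2m^2\varepsilon$.*

*Proof.* Apply (F1) to the union of each pair of orbits, and then Lemma 3.1(i). ∎

This bound is weak for $S_k\wr S_k$, where $\nu=\binom{2k}k$. The next proof adapts the shifting arguments of Beier and Vöcking (2006) and Friedlander (2026). We shift order statistics in place of fixed coordinates.

**THEOREM 3.1.** *Let $T$ be two-level. For all $n,X,\bar C,\sigma$ and $\varepsilon>0$, with probability at least $1-10m^3\sqrt\varepsilon$ a minimizer of the first criterion is efficient and has stability radius at least $\varepsilon\sigma$.*

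*Proof.* By homogeneity let $\sigma=1$, and write $c=C_1=\bar c+\xi$. Call an orbit of $S_k\wr S_r$ a *class*. A class consists of at most two $T$-orbits. It is determined by the integers
$$\psi_j(x)=\sum_B\min\Big(j,\sum_{i\in B}x_i\Big)\in[0,m],\qquad j\in N_k,$$
where $B$ runs over the blocks.

Fix $j$ and $0<\tau\le1$. Let $\Phi c$ be obtained by adding $\tau$ to the $j$ largest entries of $c$ in every block. This preserves the order of entries in each block. A maximizing vector of an orbit places its ones on the largest entries of each block, so
$$f(x,\Phi c)=f(x,c)+\tau\psi_j(x).\tag{1}$$
Outside a null set, $\Phi$ is injective and is piecewise a translation. The density $\varphi$ of $c$ satisfies
$$\varphi(\Phi c)/\varphi(c)\ge1-\tau\sum_i\max(\xi_i,0)-\tau^2m/2.$$
Hence the laws of $c$ and $\Phi c$ are within total variation distance $\tau m$.

Let $x(c)$ be the first minimizer of $f(\cdot,c)$ in a fixed ordering of $X$. Put $u(c)=\psi_j(x(c))$ and $\Delta(x,c)=f(x,c)-f(x(c),c)\ge0$. By (1), $u(\Phi c)\le u(c)$. Therefore
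$$\mathbf P(u(\Phi c)\ne u(c))\le\mathbb Eu(c)-\mathbb Eu(\Phi c)\le\tau m^2 .$$
If $u(\Phi c)=u(c)=u$, then (1) gives $\Delta(x,\Phi c)=\Delta(x,c)+\tau(\psi_j(x)-u)$. In this event $\Delta(x,c)\ge\tau$ whenever $\psi_j(x)<u$, and $\Delta(x,\Phi c)\ge\tau$ whenever $\psi_j(x)>u$. Using the total variation bound once more, the probability that some $x$ has $\psi_j(x)\ne u(c)$ and $\Delta(x,c)<\tau$ is at most $2\tau m^2+\tau m$.

Let $\Gamma(c)$ be the least $\Delta(x,c)$ over $x\in X$ outside the class of $x(c)$. Summation over $j$ gives
$$\mathbf P(\Gamma(c)<\tau)\le3m^3\tau,\tag{2}$$
which holds trivially for $\tau>1$ as well.

It remains to separate the two orbits within a class. Let $m^5\tau\le1/100$ and $\delta=\sqrt{\tau/m^3}$. Write $c=c'+\delta\xi'$, where $\xi'$ is standard normal and independent of $c'$. The entries of $c'$ are independent normal variables with standard deviation at least $1/2$.

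The classes of $x(c)$ and $x(c')$ can differ only if $\Gamma(c')\le\delta\|\xi'\|_1$. By (2), this has probability at most $6m^4\delta$. Given $c'$, the class of $x(c')$ is fixed. By (F1), it contains two orbits with values within $\tau$ at $c$ with probability at most $m\tau/\delta$. Thus $\Delta(x,c)\ge\tau$ for all $x\in X\setminus Tx(c)$, except with probability at most
$$3m^3\tau+6m^4\delta+m\tau/\delta\le10m^{5/2}\sqrt\tau .$$
For larger $\tau$ the last bound is trivial. Put $\tau=m\varepsilon$ and apply Lemma 3.1(i). Theorem 3.1 is proved. ∎

We now describe the obstruction to stability. A *balance of order $J$* for $T$ consists of an integer row $\bar c$ with $\|\bar c\|_\infty\le m^9$ and vectors $b,v_0,\dots,v_J$ with two properties.

1. The $v_j$ have disjoint supports and entries $0,\pm\frac12$. Their Euclidean norms satisfy $\|v_1\|=\dots=\|v_J\|>0$ and $\|v_0\|^2\le5J\|v_1\|^2$.
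2. For each $\theta\in\{\pm1\}^J$, put $v_\theta=v_0+\sum_{j\ge1}\theta_jv_j$. The vectors $y^\pm_\theta=b\pm v_\theta$ are Boolean, lie in one $T$-orbit, and are exactly the maximizers of $\bar cy$ on that orbit.

The next proof uses the second moment argument for random partitioning (Karmarkar et al., 1986; Costello, 2009).

**LEMMA 3.3.** *Given a balance of order $J$, let $X=\{y_\theta^+\}$, let all rows of $\bar C$ equal $\bar c$, and let $\sigma\le m^{-2}$. Then*
$$\rho^*\le\sigma\sqrt m\,2^{-J/(2n)}$$
*with probability $1-o(1)$. The error bound depends only on $n$ and $J$, and tends to zero as $J\to\infty$ for fixed $n$.*

*Proof.* Except with probability at most $n/m\le n/J$, every row satisfies $\|\sigma\Xi_i\|_1<1$. Since $\bar c$ is integral and $\bar cv_\theta=0$, we then have
$$f(y^+_\theta,C_i)=C_ib+\sigma|\Xi_iv_\theta|.\tag{3}$$
Put $\delta=2^{-J/(2n)}$. Call $\theta$ *good* if $\|\Xi v_\theta\|_\infty\le\delta\sqrt J\|v_1\|$, and note that $\sqrt J\|v_1\|\le\sqrt m$. Only $\theta$ and $-\theta$ can give the same orbit. So if three vectors $\theta$ are good, (3) and Lemma 3.1(ii) give the required bound for every efficient solution.

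The entries of $Z=\Xi v_0/(\sqrt J\|v_1\|)$ have variance at most 5. Condition on $Z$, assuming $\|Z\|_\infty\le\ln J$, which has probability $1-o(1)$. The vector
$$S_\theta=\Xi(v_\theta-v_0)/(\sqrt J\|v_1\|)$$
is standard normal, and $\theta$ is good when $S_\theta\in-Z+[-\delta,\delta]^n$. This box lies in $[-R,R]^n$ with $R=1+\ln J$. The number $G$ of good vectors therefore satisfies $\mathbb EG\ge2^{J/2-o(J)}$.

Let $\theta'\ne\pm\theta$ and $z=J^{-1}\sum\theta_j\theta'_j$. On the box, the joint density of $(S_\theta,S_{\theta'})$ is at most the product of the marginal densities multiplied by
$$(1-z^2)^{-n/2}e^{n|z|R^2}.$$
For $|z|\le J^{-1/3}$ this factor is $1+o(1)$. The other pairs form a fraction at most $2\exp(-J^{1/3}/2)$ of all pairs, and their factor is at most $J^{n/2}e^{nR^2}$. Hence $\mathbb EG^2\le(1+o(1))(\mathbb EG)^2+2\mathbb EG$. Chebyshev's inequality gives $G\ge3$ with probability $1-o(1)$. ∎

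Two observations help to construct balances. First, a balance for the action of a transitive group $T$ on an invariant partition *lifts* to a balance of the same order for $T$: repeat every coordinate over its block.

Second, describe a face $Q$ of the cube by marking each coordinate $0$, $1$ or $*$. If $y\in Q$, the row with the corresponding entries $-1,1,0$ is maximized over $Ty$ exactly on $Ty\cap Q$. Suppose that the stars form $J$ pairs. For a vertex $y\in Q$ with exactly one 1 in each pair, let $y'$ be obtained by reversing all pairs. Then $T$ has a balance of order $J$, with $v_0=0$, provided that
$$Ty\cap Q=\{y,y'\}\quad\text{for all such }y.\tag{4}$$

A face is *rigid* for a group if it has a mark 1 and no two of its vertices lie in one orbit. The random marking below develops the counting argument of Cameron et al. (1984).

**LEMMA 3.4.** *There is a constant $d_0\ge1600$ with the following property. Every primitive group $P$ of degree $d\ge d_0$ not containing $A_d$ has a rigid face of dimension at least $d/4$. If $|P|$ is even, it also has a balance of order at least $d/1600$.*

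*Proof.* For $g\in P$ with $g^2=1$, let $\beta_g(h)$ be the number of points $\omega$ with $h\omega\notin\{\omega,g\omega\}$. We show that, uniformly as $d\to\infty$,
$$\sum_{h\in P\setminus\{1,g\}}e^{-\beta_g(h)/63}=o(1).\tag{5}$$
We prove this for $g=1$ and, if $|P|$ is even, for some involution $g$ moving at least $d/200$ points. Let $\mu$ be the least number of points moved by a non-identity element.

*Case 1: $\mu\ge d/200$.* For $g=1$, (5) follows from (F2). Now let $g$ be an involution whose support $S$ is smallest. Suppose that $h\notin\{1,g\}$ and $\beta_g(h)<\mu/4$. Let $D$ be the union of the $g$-orbits containing a point counted by $\beta_g(h)$, so that $|D|<\mu/2$.

On every other $g$-orbit, $h$ acts as $1$ or as $g$. Thus $h^2$ and $(gh)^2$ are supported in $D$, and so they are trivial. The supports of the involutions $h$ and $gh$ have total size at most $|S|+2|D|<2|S|$, a contradiction. Hence $\beta_g(h)\ge d/800$, and (F2) gives (5).

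*Case 2: $\mu<d/200$.* Apply (F3), where now $kr\ge2$. The group acts on a set $U$ consisting of $r$ rows of size $q$, and a point $\omega$ is a subset of $U$ with $k$ elements in each row. If $hu\ne u$, a random $\omega$ contains $u$ but not $hu$ with probability at least $k/(2q)$. Hence $k<q/100$.

Choose an involution $g\in A_q^r$ fixing at most three elements of each row. A random element $u$ of a random $\omega$ has $gu\notin\omega$ with probability at least $0.97\cdot0.99$. So $g$ moves more than $d/2$ points.

For $h\notin\{1,g\}$ let $D_1,D_2\subseteq U$ be the supports of $h$ and $gh$. In every row, one of them has at least $(q-3)/2$ elements. For each $D_i$ take the size of its largest intersection with a row, and let $j\ge1$ be the smaller of these two numbers.

There are rows $U_1,U_2$, distinct if $k=1$, such that $|D_1\cap U_1|$ and $|D_2\cap U_2|$ are, in some order, at least $j$ and at least $(q-3)/2$. Indeed, take rows attaining the two maxima. If they coincide and $k=1$, use another row for a set $D_i$ that is large in it.

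Choose a random $\omega$ and random distinct $u_i\in\omega\cap U_i$, $i=1,2$. With probability at least $j(q-9)/(2q^2)$ we have
$$u_1\in D_1,\quad u_2\in D_2,\quad hu_1\ne u_2,\quad ghu_2\ne u_1.$$
Given such a pair, neither $hu_1$ nor $ghu_2$ lies in $\omega$ with probability at least $1-2k/q$. In that event $h\omega\notin\{\omega,g\omega\}$. Since $d\ge q^2/4$,
$$\beta_g(h)\ge jd/(3q)\ge j\sqrt d/6 .$$
One of $h,gh$ moves at most $jr$ elements of $U$. So at most $2(qr)^{2jr}\le2d^{2j\log_2d}$ elements $h$ have a given $j$. This proves (5) for $g$. It follows for the identity too, because $\beta_1\ge\beta_g$ and $\beta_1(g)>d/2$.

*The marking.* Mark the $g$-orbits $0,1,*$ independently and uniformly. For each $\omega$ counted by $\beta_g(h)$, draw an arc from the orbit of $\omega$ to the orbit of $h\omega$. Each orbit meets at most four arcs, so at least $\beta_g(h)/7$ arcs are pairwise disjoint. Each of them leads from mark 1 to mark 0 with probability $1/9$, independently.

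By (5), with probability $1-o(1)$ every $h\notin\{1,g\}$ sends a point marked 1 to a point marked 0. Such an $h$ maps no vertex of the face into the face. Also with probability $1-o(1)$, mark 1 occurs and at least a quarter of the orbits of size $|\langle g\rangle|$ receive a star.

For $g=1$ we obtain the rigid face. For $g\ne1$, replace the stars on fixed points of $g$ by zeros. Then (4) holds with $y'=gy$. ∎

Lemmas 3.3 and 3.4 give the following result.

**THEOREM 3.2.** *Fix $n$. For every primitive group $T$ of even order not containing $A_m$, there are $X$ and an integer matrix $\bar C$ with $\|\bar C\|_\infty\le m^9$ such that, for each $\sigma\le m^{-2}$,*
$$\mathbf P\big(\rho^*\le\sigma\sqrt m\,2^{-m/(3200n)}\big)=1-o(1)\qquad(m\to\infty).$$

By Lemma 3.2, for every group the probability that $\rho^*<\sigma4^{-m}m^{-3}$ is at most $1/m$. So for fixed $n$ the exponent has the best possible order.

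We turn to imprimitive groups. From now on $T$ is transitive.

**LEMMA 3.5.** *Let an involution $g\in T$ move a block $B$. If the group induced on $B$ by its stabilizer has a rigid face of dimension $J$, then $T$ has a balance of order $J$.*

*Proof.* Copy the marking from $B$ to $gB$ by $g$, and mark all other points 0. This gives a $g$-invariant face $Q$, whose stars are paired by $g$. If $y$ and $ty$ are vertices of $Q$, both have exactly the non-empty blocks $B$ and $gB$. So $t$ or $gt$ stabilizes both blocks. Rigidity gives $ty=y$ or $gty=y$, which is (4). ∎

The next lemma is a version of a splitting result of Babai et al. (1987).

**LEMMA 3.6.** *Let a permutation group $L$ permute $r$ disjoint sets as $A_r$ or $S_r$. Let $p\le r/2$ be an odd prime. Suppose that $p$ divides neither the order of the group induced on one of the sets by its stabilizer, nor the order of the group induced by $L$ outside the sets. Then $r'\ge r-1$ of the sets can be identified with one another so that $L$ contains a copy of $A_{r'}$ which permutes them through these identifications and fixes all other points.*

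*Proof.* The kernel of the action on the sets has order prime to $p$. So any $p$-cycle of sets is induced by an element of order $p$. By hypothesis, this element fixes all points outside those $p$ sets.

Take two such elements whose cycles share exactly one set, and use their powers to identify the other sets with this one. Their commutator permutes three sets through these identifications and fixes all other points. In particular, it has order 3.

By conjugation, such an element exists for any three sets. Number the sets $B_0,B_1,\dots$, and choose one element for each triple $\{B_0,B_{2i-1},B_{2i}\}$. Use these elements to identify the sets with $B_0$. They generate the required alternating group. ∎

The following construction separates two levels from three. It produces exponentially many assignment cycles with a common midpoint.

**LEMMA 3.7.** *Let $T$ preserve a partition into blocks and a finer partition into parts, and let $H\ge3$. Suppose that $4H+2$ blocks each contain an array of points, all of size $2\times4H$ or all of size $4H\times2$. Each row of an array lies in a part, and different rows lie in different parts. Suppose that every even permutation of these blocks is induced by an element of $T$ mapping arrays to arrays entry by entry. Then $T$ has a balance of order $H-1$.*

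*Proof.* An array has two lines of length $4H$. For $0\le u,u'<2H$, a block of a Boolean vector has *type* $(u,u')$ if its ones are the first $2H+u$ entries of the first line and the first $u'$ entries of the second. These ones form a Young diagram. Up to a constant, any function of the form $\alpha(u)+\alpha'(u')$ is linear in this vector, with the successive differences of $\alpha$ and $\alpha'$ as coefficients.

We use $4H$ of the blocks, divided into quadruples $j=0,\dots,H-1$. All other blocks are empty. In quadruple $j$, write $\lambda\lambda'$ for the type $(2j+\lambda,2j+\lambda')$, with coordinates taken modulo $2H$. Each quadruple has a sign, and the last sign is always $+$. The table defines $y^\pm_\theta$, and gives each block a set of admissible types and a bonus.

| Block | Admissible $(\lambda,\lambda')$ | Bonus (otherwise 0) | Sign $+$: $y^-,\ y^+$ | Sign $-$: $y^-,\ y^+$ |
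|---|---|---|---|---|
| 1 | $\{0,1\}\times\{0,2\}$ | $-1$ if $\lambda'=2$ | 00, 12 | 02, 10 |
| 2 | $\{1,2\}\times\{0,2\}$ | $+1$ if $\lambda'=2$ | 12, 20 | 10, 22 |
| 3 | $\{0,2\}\times\{0,1\}$ | $-1$ if $\lambda=2$ | 20, 01 | 00, 21 |
| 4 | $\{0,2\}\times\{1,2\}$ | $+1$ if $\lambda=2$ | 01, 22 | 21, 02 |

In each block, the two signs use the two diagonals of one rectangle of types. Hence $y^+_\theta+y^-_\theta$ does not depend on $\theta$.

In each quadruple but the last, $y^+_\theta-y^-_\theta$ has twelve non-zero entries. Eight of them are reversed with the sign and four are constant. The last quadruple contributes at most $16H$ non-zero entries. So the first property of a balance holds, with $\|v_1\|^2=2$ and $\|v_0\|^2\le5H$.

The type 22 of one quadruple is the type 00 of the next. Thus $y^-_\theta$ and $y^+_\theta$ contain the same types and differ by a permutation of blocks. We can make it even by transposing the two unused blocks. So the two vectors lie in one orbit.

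Let $\bar c$ maximize four linear functions lexicographically.

1. The number of ones in the used blocks. On $Ty^+_\theta$, this puts one non-empty block in each used position.
2. The sum of the costs $-i-i'$, where $(i,i')$ denotes point $i'$ of part $i$ of a used block, numbered so that the array is the initial corner. Among subsets of a block with a given multiset of intersection sizes with the parts, the Young diagram is the unique maximizer. Its value is the same in every used block. So the remaining candidates are rearrangements of the types of $y^+_\theta$.
3. The number of type coordinates that lie in their admissible sets. This forces all types to be admissible.
4. The total bonus.

All coefficients are integers of absolute value at most $2m$. Combining the four functions with powers of $4m^2$ as weights gives $\|\bar c\|_\infty\le m^9$.

Each quadruple contributes three types with unequal coordinates, and these are admissible only in that quadruple. Its fourth block must therefore receive 00 or 22. If one quadruple receives 22, so does the next. Hence all receive 00 or all receive 22.

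For sign $+$, the admissible placements are:

- with 00: $(00,12,20,01)$ with bonus $0$, and $(12,20,00,01)$ with bonus $-1$;
- with 22: $(12,20,01,22)$ with bonus $0$, and $(12,22,20,01)$ with bonus $-1$.

Sign $-$ is obtained by interchanging the two coordinates, blocks 1 and 3, and blocks 2 and 4. So the maximizers are exactly $y^-_\theta$ and $y^+_\theta$. ∎

Consider a full layer of degree $k\ge7$. Call its fine blocks *atoms* and its coarse blocks *cells*. Let $\bar T$ be the group induced on the atoms, and let $K$ be the kernel of its action on the cells.

Suppose that $K\ne1$. Then $K$ induces a non-trivial normal subgroup of $A_k$ or $S_k$ on every cell, so its derived group $K'$ induces $A_k$. By (F4), the cells split into *strips*, and $K'$ is the direct product of one diagonal $A_k$ for each strip.

Since $\operatorname{Aut}A_k=S_k$, the atoms of each cell can be numbered so that this $A_k$ acts in the same way on all cells of its strip. A *column* consists of the atoms of one strip that have the same number. Two atoms lie in one column exactly when they have the same stabilizer in $K'$. Hence $T$ permutes the columns and the strips.

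**LEMMA 3.8.** *In a full layer of degree $k$, let the atoms have size $w$. Suppose that the cells are grouped into $r$ blocks of $s$ cells each, on which $T$ induces $A_r$ or $S_r$. Let $q\ge1$ and $k,r\ge2s+q+10$. Then there are a family $\mathcal B$ of at least $r-q$ blocks, disjoint sets $R_1,\dots,R_q$ and a subgroup $L\le T$ such that:*

*(i) each $R_i$ consists of one atom from every cell of every block in $\mathcal B$;*

*(ii) $L$ preserves each $R_i$ and induces the alternating or symmetric group on $\mathcal B$;*

*(iii) if $s=w=1$ and $T$ is not two-level, the $R_i$ lie in distinct classes of a $T$-invariant partition.*

*Proof.* First let $K\ne1$. Let $\mathcal B$ contain all blocks, and let $R_i$ be the union of the columns numbered $i$. The group $K'$ is $q$-transitive on the columns of each strip, independently for different strips. So every element of $\bar T$ can be multiplied by an element of $K'$ so as to preserve all $R_i$. This proves (i) and (ii).

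If $s=w=1$, the strips form an invariant partition for the primitive action on the blocks. If there is one strip, the $R_i$ are columns. Otherwise each strip is a single block, so $T\ge A_k^r$ and $T$ is two-level. This proves (iii).

Now let $K=1$. The kernel $N$ of $\bar T$ on the blocks embeds in $S_s^r$. Let $F$ be the stabilizer in $\bar T$ of a cell. Its normal subgroup $F\cap N$ cannot induce $A_k$ or $S_k$ on this cell, since $|A_k|$ has a prime divisor greater than $s$. So $F\cap N$ acts trivially there. The action of $F$ on the cell therefore factors through its action on the other $r-1$ blocks.

The latter group has index at most $s<r-1$ in $A_{r-1}$ or $S_{r-1}$, so it contains $A_{r-1}$. It follows that $k=r-1$ and that the two actions are equivalent. Thus the stabilizer of an atom fixes exactly one block besides its own, and we say that the atom points to that block. The atoms of a cell point to all the other blocks, once each.

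Choose blocks $Z_1,\dots,Z_q$ and let $\mathcal B$ consist of the rest. Let $R_i$ consist of the atoms in blocks of $\mathcal B$ that point to $Z_i$, and let $L$ be the stabilizer of all the $Z_i$. For (iii), partition the atoms according to the block they point to. ∎

**THEOREM 3.3.** *There is an absolute constant $\gamma>0$ with the following property. Fix $n$, and let $T$ be a transitive group that admits an exchange and is not two-level. Then there are $X$ and an integer matrix $\bar C$ with $\|\bar C\|_\infty\le m^9$ such that, for each $\sigma\le m^{-2}$,*
$$\mathbf P\Big(\rho^*\le\sigma\sqrt m\;2^{-\gamma(m/a)^{1/4}/n}\Big)=1-o(1)\qquad(m/a\to\infty).$$

*Proof.* Let $J\ge2$, and suppose that $T$ has no balance of order at least $J$. Put $\kappa=d_0J$. By Lemma 3.3 it suffices to prove
$$m\le5a\kappa^4.\tag{6}$$

Let an involution move a maximal block $B$. Extend the partition containing $B$ to a maximal chain of invariant partitions, with block sizes $1=m_0<\dots<m_\ell=m$. Then $|B|=m_{\ell-1}$. Layer $i$, of degree $d_i=m_i/m_{i-1}$, carries a primitive group. We establish two restrictions.

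*(a) A layer with $d_i>\kappa$ is full.* Suppose that it is not, and pass to the action on the blocks of size $m_{i-1}$. If $i=\ell$, this action is primitive of even order, and Lemma 3.4 gives a balance of order at least $J$.

If $i<\ell$, Lemma 3.4 gives a rigid face of dimension at least $J$ in a coarse block of this layer inside $B$. Extend it by zeros to $B$. It stays rigid, because an element carrying one vertex to another must stabilize that coarse block. Now apply Lemma 3.5. In both cases the balance lifts to $T$, a contradiction.

*(b) For $i<\ell$ we have $\min(m_i,|B|/m_i)<2J$.* Otherwise choose $J$ blocks of size $m_i$ inside $B$. In the $j$-th one, mark $2j-1$ points with 1 and one point with a star. Mark the rest of $B$ with 0. Different vertices of this face have different multisets of block weights. So the face is rigid, and Lemma 3.5 gives a contradiction.

By (a), every $d_i$ is at most $a\kappa$. So (6) holds if $|B|\le\kappa$. Otherwise let $i<\ell$ be the least index with $m_i>\kappa$, and put
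$$w=m_{i-1},\qquad k=d_i,\qquad s=|B|/m_i,\qquad r=d_\ell .$$
Then $m=wksr$ and $w\le\kappa$, while (b) gives $s\le\kappa$. Thus (6) holds unless $k,r>5\kappa$.

Assume that $k,r>5\kappa$. Both layers are full by (a). Apply Lemma 3.8 with $q=4J+4$, so that $|\mathcal B|\ge4\kappa$. We construct a balance of order $J$, which is the final contradiction.

*Case 1: $sw>1$.* Restrict $L$ to $R=\bigcup R_i$. An element of $L$ that fixes all cells of a block also fixes each atom of $R$ in that block. So the group induced on the part of $R$ in a block has order with no prime divisor above $\max(s,w)\le\kappa$. Apply Lemma 3.6 with a prime $p\in(\kappa,2\kappa]$.

If $s\ge2$, choose in the part of $R$ in one block a $2\times q$ array whose rows lie in two cells. Otherwise $w\ge2$, and we choose there a $q\times2$ array whose rows lie in $q$ atoms. Copy the array by the identifications of Lemma 3.6. These are induced by elements of $T$, so they respect cells and atoms. Lemma 3.7 with $H=J+1$ gives the balance.

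*Case 2: $s=w=1$.* By Lemma 3.8(iii), the sets $R_j$ lie in distinct classes $V_j$ of an invariant partition. Number the blocks of $\mathcal B$ as $B_1,B_2,\dots$. For $j\le J$, put a pair of stars on the points of $R_j$ in $B_1,B_2$, and put mark 1 on its points in $B_5,\dots,B_{3j+4}$. Mark everything else 0, and call this face $Q$.

Let $y$ be as in (4). An element of $L$ inducing $(B_1B_2)(B_3B_4)$ on $\mathcal B$ carries $y$ to $y'$.

Conversely, let $ty\in Q$. The vector $y$ has $3j+1$ ones in $V_j$, and no vertex of $Q$ has this number in any other class. So $t$ preserves $V_1,\dots,V_J$. Associate with each block the set of indices $j$ for which it has a one in $V_j$. The multiset of these sets is the same for $y$ and $ty$. The two vectors agree outside $B_1\cup B_2$, so $ty\in\{y,y'\}$. This is (4), and Theorem 3.3 is proved. ∎

Some condition on $m/a$ is necessary.

**THEOREM 3.4.** *For every $M$ there is $\gamma_M$ such that, for every transitive $T$ with $m/a\le M$ and all $n,X,\bar C,\sigma$ and $\varepsilon>0$,*
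$$\mathbf P(\rho^*<\varepsilon\sigma)\le m^{\gamma_M}\varepsilon.$$

*Proof.* By Lemma 3.2 it suffices to bound the number of orbits. We may assume that $M$ is an integer and that $a$ is large in terms of $M$. Take a full layer of degree $a$. It has at most $M$ cells, and $|\bar T|\ge a!/2>M!$, so $K\ne1$. There are at most $M$ strips, and each column has at most $M$ points.

Let $L$ be the preimage in $T$ of the factor $A_a$ of one strip. It fixes all atoms outside this strip, and an element stabilizing a column fixes its atoms. Apply Lemma 3.6 to the columns, with an odd prime $p>M$.

We obtain a subgroup supported on the strip that permutes at least $a-1$ identified columns as an alternating group. It has at most $2^{M+1}(a+1)^{2^M}$ orbits on the subsets of the strip. Multiplying over the strips gives a bound polynomial in $m$. ∎

## 4. Supplementary remarks

For a fixed number of criteria, the theorems give two classifications. Consider first a sequence of primitive groups of even order with $m\to\infty$. It is stable if and only if all but finitely many of its members contain $A_m$. By the Feit–Thompson theorem, the parity condition is automatic unless $m$ is an odd prime power.

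Consider next a sequence of transitive groups that admit an exchange and satisfy $m/(a\log^4m)\to\infty$. It is stable if and only if all but finitely many of its members are two-level.

Several cases are not settled here. We prove no general instability theorem for groups without an exchange, such as the cyclic group of odd prime degree. Outside the two-level groups, we do not decide the range in which $m/a$ is unbounded but $O(\log^4m)$. The exponent $1/4$ is not claimed to be optimal. For $n\ge2$, the upper bounds on the radius apply to all efficient solutions, whereas the lower bounds are proved for the minimizers of the individual criteria.

We finish with two small examples. Let $m=2J$ and $T=\{1,g\}$ with $g=(1\,2)(3\,4)\cdots(m-1\ m)$. Let $X$ consist of the vectors with exactly one 1 in each pair, and put $\theta_j=x_{2j-1}-x_{2j}$. Then
$$f(x,c)=\frac12\sum_{i=1}^mc_i+\frac12\Big|\sum_{j=1}^J\theta_j(c_{2j-1}-c_{2j})\Big| .$$
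This is number partitioning, and it is a balance of order $J$ with $\bar c=0$. So adding a single permutation to the linear problem can reduce the typical radius from $\sigma/\mathrm{poly}(m)$ to $\sigma2^{-\Omega(m)}$.

Finally, $S_{2k}\wr S_k$ is stable by Theorem 3.1. Divide each of its blocks into two halves, and keep only the permutations that respect this division. The resulting group is $S_k\wr S_2\wr S_k$. By Lemma 3.7, for $k\ge14$ it has a balance of order $\lfloor(k-2)/4\rfloor-1$. For fixed $n$ it therefore has instances with typical radius at most $\sigma2^{-\Omega(\sqrt m)}$.
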